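# THE PRICE OF AN UNKNOWN HORIZON IN FEEDBACK SENSOR SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many stationary sensors are scheduled with feedback in order to reduce Tenney's obscurity function. We ask how much is lost when the policy is not told the time at which it will be judged. The question is answered under three nondegeneracy conditions: common supports, a unique slowest eigenfunction, and the absence of certain flat segments. The least expected obscurity after $n$ observations is then within constant factors of $\lambda^n$. The best single policy for all times up to $n$ exceeds the optimum, at its worst time, by the factor $n^{\kappa-1+o(1)}$. Both $\lambda$ and $\kappa$ are given by finite dimensional formulas in the eigenvalues of the Bayes update. Every $\kappa>1$ occurs with three hypotheses and four Gaussian sensors, although the corresponding open loop loss is bounded. Without the three conditions, the loss is still at most polynomial whenever $\lambda>0$.

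## I. Introduction

**The problem:** Tenney [1] measures the uncertainty in a posterior distribution by an obscurity function, a positive combination of monomials of total degree one. He studies optimal open loop sensor schedules, and observes that the first sensor to be used depends on the horizon in some problems and not in others. What, then, is knowledge of the horizon worth? If one policy must serve for all of the times $1,\dots,n$, by what factor must it fall short of policies designed for each time separately?

For stationary sensors with common supports, the open loop factor is bounded. With feedback it can be a power of $n$. The main result, Theorem 6, determines that power under conditions (A1)–(A3) of section III.

The mechanism is as follows. One monomial, which need not appear in the cost, decays more slowly under feedback than any other that matters. Each use of a sensor which is suboptimal for this monomial causes a permanent loss. Yet such sensors may be the only remedy for rare excursions of the posterior into regions of high obscurity. A policy which knows the horizon saves the remedy for the end. A policy which does not must either tolerate the excursions or pay for them repeatedly.

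**Applications:** The question arises whenever a surveillance or testing system must report at a time chosen by someone else. The uniform obscurity function bounds the probability of error [1, Theorem 1], so for that function the upper bounds below apply to the error probability too. The lower bounds concern obscurity only.

**Perspective:** Classical search theory provides plans which are optimal for all horizons at once [2]. For fixed length testing with feedback, the closest general results known to us concern exponential rates. Nitinawarat, Atia and Veeravalli [3], whose model includes Berlekamp's coding problem [4], bound the optimal error exponent and show that feedback can increase it. Recent work treats exponents for general losses without control [5] and for channels with feedback [6]. An exponent cannot detect the loss studied here. The rate $\lambda$ itself is what Hopf's formula [7] or Blackwell's approachability theorem [8] would lead one to expect, and our contribution is the factor in front of $\lambda^n$. In prediction with two experts, by comparison, an unknown horizon costs only a constant factor in the regret [9].

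Several tools are borrowed. Smoothed piecewise affine exponents are used by Dupuis and Wang [10], and exponential drift inequalities by Hajek [11]. Our lower bound is a controlled version of the Cramér estimate which governs the maximum of a queue [12]. The appendix uses a covering theorem of Hoffman [13] and the idea of a regular subdivision [14].

**Overview:** Section II poses the problem, and section III defines $\lambda$ and $\kappa$. Section IV constructs policies for known and unknown horizons. Section V proves the matching lower bound, and section VI gives examples.

## II. Problem Statement

**Hypotheses:** There are $K$ hypotheses, and each has positive prior probability $\pi_k(0)$.

**Observations:** There are $M$ sensors. Under hypothesis $k$, sensor $j$ produces an output with density $p_{jk}(y)$ relative to a measure $\mu$, independently of the past. A policy $\sigma$ selects the sensor $j(t)$ on the basis of earlier outputs, possibly at random. The posterior after $t$ observations is $\pi(t)$.

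Let $f$ be homogeneous of degree one. By Bayes' rule, its expected value after one use of sensor $j$, starting from $\pi$, is
$$T_jf(\pi)=\int f\big(\pi_1p_{j1}(y),\dots,\pi_Kp_{jK}(y)\big)\,\mu(dy).$$
For a probability vector $r$ write $\pi^r=\prod_k\pi_k^{r_k}$, with $0^0=1$. The eigenfunction property [1, Theorem 2] is the identity
$$T_j\pi^r=\alpha_j(r)\,\pi^r,\qquad \alpha_j(r)=\int p_j(y)^r\,\mu(dy)\le 1. \tag{1}$$
The clarification coefficient is $a_j(r)=-\ln\alpha_j(r)$.

**Cost:** The obscurity function is
$$v(\pi)=\sum_{i=1}^N b_i\,\pi^{r^i},\qquad b_i>0,$$
where the $r^i$ are probability vectors. Let $\Delta$ be their convex hull. Every $\pi^r$ with $r\in\Delta$ is a geometric mean of the $\pi^{r^i}$, so
$$\Big(\min_i b_i\Big)\max_{r\in\Delta}\pi^r\ \le\ v(\pi)\ \le\ \Big(\sum_i b_i\Big)\max_{r\in\Delta}\pi^r. \tag{2}$$
Put $V_n^\sigma=E\,v(\pi(n))$ and $V_n=\inf_\sigma V_n^\sigma$.

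Definition: The *price of an unknown horizon* is
$$R_n=\inf_\sigma\ \max_{1\le t\le n}\ \frac{V_t^\sigma}{V_t}.$$

Below, $c$ and $C$ are positive constants which may change from line to line. They may depend on the problem data and on fixed auxiliary parameters, but not on time or on the policy being bounded.

**The open loop case:** Suppose that all $a_j(r^i)$ are finite. A schedule which uses sensor $j$ a total of $n_j$ times has expected obscurity
$$\sum_i b_i\,\pi(0)^{r^i}\exp\Big(-\sum_j n_j\,a_j(r^i)\Big).$$
Let the proportions $u_j$ maximize $\min_i\sum_ju_ja_j(r^i)$, with value $a^\circ$. Every schedule costs at least $ce^{-na^\circ}$ at time $n$. Always selecting the sensor furthest behind its quota keeps $|n_j-nu_j|\le M$, and so costs at most $Ce^{-na^\circ}$ at every $n$. The open loop analogue of $R_n$ is therefore bounded.

## III. The Bottleneck and Its Sensors

**The slowest eigenfunction:** Define
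$$\lambda=\sup_{r\in\Delta}\ \min_j\ \alpha_j(r). \tag{3}$$

**Theorem 1:** Every policy satisfies $V_n^\sigma\ge c\lambda^n$.

Proof: By (1), $E\,\pi(n)^r\ge(\min_j\alpha_j(r))^n\min_k\pi_k(0)$ for every $r\in\Delta$. Apply (2). □

Two assumptions are now introduced.

**(A1)** For each sensor, the $K$ densities vanish on the same set.

That set can be discarded. Posteriors then remain positive, and each $\alpha_j$ is positive and convex. It is also continuous, since the integrand in (1) is dominated by $\sum_kp_{jk}$.

**(A2)** The maximum in (3) is attained at only one point $r^*$.

Definition: The point $r^*$ is the *bottleneck*. Sensor $j$ is *active* if $\alpha_j(r^*)=\lambda$, and *inactive* if $\alpha_j(r^*)>\lambda$. Put
$$\beta(r)=\min_{j\ \mathrm{active}}\alpha_j(r).$$

A third assumption is needed only for the lower bound of section V.

**(A3)** The function $\beta$ is not identically $\lambda$ on any nondegenerate segment of $\Delta$ collinear with $r^*$.

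This holds, for instance, if $a_j$ is strictly concave for every active sensor.

**How far the active sensors reach:** Near $r^*$ the inactive sensors have $\alpha_j>\lambda$. By (A2), therefore, $\beta<\lambda$ on a punctured neighborhood of $r^*$ in $\Delta$. Further out, inactive sensors may be needed.

Definition: For $r\in\Delta$ with $r\ne r^*$, let
$$s(r)=\sup\{s\in(0,1]:\ \beta(r^*+s(r-r^*))<\lambda\}.$$
The *overreach* of $r$ is $g(r)=1/s(r)$, with $g(r^*)=1$. The *horizon index* is
$$\kappa=\sup\Big\{\sum_m\nu_m\,g(r_m):\ r_m\in\Delta,\ \sum_m\nu_mr_m=r^*\Big\}, \tag{4}$$
where $\nu$ ranges over finite probability vectors.

Thus $\kappa\ge1$ is the value at $r^*$ of the concave envelope of $g$. Its dual description will supply the policies. Write $D=\Delta-r^*$.

Definition: An affine function $\phi(d)=\kappa'-\langle x,d\rangle$ is *admissible* if $\phi\ge1$ on $D$ and $\beta(r^*+d/\phi(d))<\lambda$ for every nonzero $d\in D$.

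**Theorem 2:** Assume (A1) and (A2).

a) The supremum in (4) is finite and attained.

b) For every $\kappa'>\kappa$ there is an admissible $\phi$ with $\phi(0)=\kappa'$. Every sufficiently large constant is also admissible.

c) If (A3) holds and $s(r)<s\le1$, then $\beta(r^*+s(r-r^*))>\lambda$.

Proof: The neighborhood property above shows that $g$ is bounded and equals 1 near $r^*$. Continuity of $\beta$ makes $s(\cdot)$ lower semicontinuous, so $g$ is upper semicontinuous. Hence
$$\Gamma=\{(r,z):\ r\in\Delta,\ 0\le z\le g(r)\}$$
and its convex hull are compact. This proves (a).

For (b), strictly separate $(r^*,\kappa')$ from that hull. The hyperplane is not vertical, because $(r^*,0)\in\Gamma$. It therefore gives an affine $\phi$ with $\phi(0)=\kappa'$ and $\phi(d)>g(r^*+d)$ on $D$.

The active $\alpha_j$ are convex and equal $\lambda$ at $r^*$. Consequently $\beta(r^*+s(r-r^*))<\lambda$ whenever $0<s<s(r)$. Every affine function exceeding $g$ is thus admissible, and (b) follows.

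If (c) failed, some active $\alpha_j$ would be at most $\lambda$ for all parameters in $[0,s]$. Then $\beta=\lambda$ for all parameters in $(s(r),s]$, contrary to (A3). □

## IV. Construction of Policies

This section assumes (A1) and (A2).

**Two potentials:** Fix an admissible $\phi(d)=\kappa'-\langle x,d\rangle$, and let
$$B=\{d/\phi(d):\ d\in D\}.$$
This projective image of $D$ is the convex hull of the images of the vertices. It is therefore a polytope with $0\in B\subset D$, and it generates the same cone as $D$. By admissibility, $\beta(r^*+d)<\lambda$ on $B\setminus\{0\}$.

The gauge $\gamma(d)=\inf\{z>0:d\in zB\}$ is convex, positively homogeneous and piecewise linear on that cone. It satisfies $\gamma\le\phi$ on $D$. Hence
$$\psi(d)=(\gamma(d)-1)_++\langle x,d\rangle$$
is convex and continuous on $D$, with $\psi\le\kappa'-1$.

For $L\ge0$ and a constant $A$ to be chosen, define
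$$U(\pi)=\pi^{r^*},\qquad G_L(\pi)=\max_{d\in D}\ \pi^{r^*+d}\,e^{-A|d|^2-L\psi(d)}.$$
Both are homogeneous of degree one. Since $|d|^2\le2$, inequality (2) gives
$$v\le C\,e^{(\kappa'-1)L}\,G_L. \tag{5}$$
The parameter $L$ measures the policy's reluctance to use an inactive sensor.

**Theorem 3:** There are $A>0$, $\rho<1$ and $C$ with the following property. For every $L\ge0$ and every positive $\pi$, some sensor $j$ satisfies both
$$T_jG_L\le\rho\lambda\,G_L+C\,U,\qquad T_jU\le\lambda\,U+e^{-L}G_L. \tag{6}$$

Proof: Near 0, the polytope $B$ coincides with the cone it generates. We can therefore choose $\delta>0$ such that $2d\in B$ whenever $d\in D$ and $|d|<\delta$. By compactness there is $\rho<1$ such that, for $|d|\ge\delta$,
$$\min_j\alpha_j(r^*+d)<\rho\lambda\quad(d\in D),\qquad \min_{j\ \mathrm{active}}\alpha_j(r^*+d)<\rho\lambda\quad(d\in B). \tag{7}$$

Put
$$\alpha_j^A(r)=\int\max_{r'\in\Delta}\ e^{-A|r'-r|^2}p_j(y)^{r'}\,\mu(dy).$$
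The integrand is at most $\sum_kp_{jk}$, so $\alpha_j^A\le K$. The integrand is also continuous in $r$, and it decreases to $p_j(y)^r$ as $A\to\infty$. By dominated convergence and Dini's theorem, $\alpha_j^A\to\alpha_j$ uniformly on $\Delta$. Fix $A$ so large that (7) holds with $\alpha_j^A$ in place of $\alpha_j$.

Now fix $\pi$ and $L$, and let $\hat d$ maximize
$$F(d)=\langle d,\ln\pi\rangle-L\psi(d)-A|d|^2$$
over $D$. Then $G_L=Ue^{F(\hat d)}$. Strong concavity gives $F(d)\le F(\hat d)-A|d-\hat d|^2$. Substituting this in the definition of $T_jG_L$ yields
$$T_jG_L\le\alpha_j^A(r^*+\hat d)\,G_L. \tag{8}$$

Write $\ell=\langle\hat d,\ln\pi-Lx\rangle$, $q=A|\hat d|^2$ and $\hat\gamma=\gamma(\hat d)$. Along the ray through $\hat d$,
$$F(z\hat d)=z\ell-z^2q-L(z\hat\gamma-1)_+.$$
There are three cases.

*Case 1: $|\hat d|<\delta$.* Both $\hat d$ and $2\hat d$ lie in $B$. From $F(2\hat d)\le F(\hat d)$ we get $\ell\le3q$, so $F(\hat d)\le2q\le4A$. By (8), every sensor has $T_jG_L\le Ke^{4A}U$. Select any active sensor, for which $T_jU=\lambda U$.

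*Case 2: $|\hat d|\ge\delta$ and $\hat d\in B$.* Select an active sensor with $\alpha_j^A(r^*+\hat d)<\rho\lambda$. Then (6) follows from (8) and $T_jU=\lambda U$.

*Case 3: $\hat d\notin B$.* Here $|\hat d|\ge\delta$ and $\hat\gamma>1$. Select any sensor with $\alpha_j^A(r^*+\hat d)<\rho\lambda$, which gives the first inequality in (6). Moreover,
$$F(\hat d)\ \ge\ F(\hat d/\hat\gamma)\ \ge\ \frac{\ell-q}{\hat\gamma}\ =\ \frac{F(\hat d)+L(\hat\gamma-1)}{\hat\gamma}.$$
Hence $F(\hat d)\ge L$, and $T_jU\le U\le e^{-L}G_L$. □

Each selection requires one concave maximization over $D$. The maximizer is continuous in $\pi$, so the rule is measurable when ties between sensors are broken by index.

**Choice of the reluctance:** Known and unknown horizons call for different sequences $L_t$.

**Theorem 4:** Assume (A1) and (A2).

a) $c\lambda^n\le V_n\le C\lambda^n$ for all $n$.

b) For every $\varepsilon>0$ there is one policy with $V_n^\sigma\le C\,n^{\kappa-1+\varepsilon}\lambda^n$ for all $n\ge1$.

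Proof: Choose $\eta>0$ such that $\rho_1=\rho\,e^{\eta\max|\psi|}<1$. Let $L_t\ge0$ satisfy $|L_{t+1}-L_t|\le\eta$, and apply the rule of Theorem 3 to $\pi(t)$ with $L=L_t$. Put
$$u_t=\lambda^{-t}E\,U(\pi(t)),\qquad w_t=\lambda^{-t}E\,G_{L_t}(\pi(t)).$$
Since $G_{L_{t+1}}\le e^{\eta\max|\psi|}G_{L_t}$, (6) gives, for a constant $C_1$,
$$w_{t+1}\le\rho_1w_t+C_1u_t,\qquad u_t\le u_{t+1}\le u_t+\lambda^{-1}e^{-L_t}w_t.$$
Here $u_t\le u_{t+1}$ because every sensor has $\alpha_j(r^*)\ge\lambda$.

Let $C_2=\max\{w_0/u_0,\ C_1/(1-\rho_1)\}$. Induction gives $w_t\le C_2u_t$, and hence $u_{t+1}\le u_t(1+C_2\lambda^{-1}e^{-L_t})$. Together with (5),
$$V_n^\sigma\ \le\ C\,C_2\,\lambda^n\,e^{(\kappa'-1)L_n}\exp\Big(\frac{C_2}{\lambda}\sum_{t<n}e^{-L_t}\Big). \tag{9}$$

For (a), take $\phi$ constant and $L_t=\eta(n-t)$. Then $\psi\ge0$, so $w_0\le1$ and $C_2$ is bounded independently of $n$. The sum in (9) is bounded, and $L_n=0$. The lower bound is Theorem 1.

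For (b), take $\kappa'>\kappa$ and $\phi$ as in Theorem 2(b). Set $L_t=(1+\varepsilon')\ln(t+t_0)$, where $\varepsilon'>0$ and $t_0\ge1$ is large enough that the increments are at most $\eta$. The sum in (9) converges, so
$$V_n^\sigma\le C\,n^{(1+\varepsilon')(\kappa'-1)}\lambda^n.$$
Choose $\varepsilon'$ and $\kappa'-\kappa$ small. □

**Corollary 4a:** Assume (A1) and (A2). If $\beta<\lambda$ on $\Delta\setminus\{r^*\}$, then a stationary policy has $V_n^\sigma\le CV_n$ for all $n$. This applies in particular when every sensor is active.

Proof: The function $\phi\equiv1$ is admissible. It gives $\psi\equiv0$, so the rule does not depend on $L$. Apply (9) with $\kappa'=1$ and the sequence $L_t$ of part (b). □

**Conclusion:** With a known horizon, the reluctance falls linearly to zero. With an unknown horizon it rises logarithmically, and (5) converts that growth into a power of $n$.

## V. The Price of an Unknown Horizon

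It remains to show that no policy attains a smaller power.

**A change of measure:** Assume (A1)–(A3). Let $Q$ be the law of the process when the policy is unchanged but the output of sensor $j$ has density $p_j(y)^{r^*}/\alpha_j(r^*)$. The vector $\pi(t)$ is computed from the outputs as before. Let $I_t$ count the uses of inactive sensors through time $t$, and put
$$Z_t=\max_{d\in D}e^{\langle d,\ln\pi(t)\rangle}\ \ge\ 1.$$
By homogeneity,
$$V_t^\sigma=\pi(0)^{r^*}E_Q\Big[\frac{v(\pi(t))}{U(\pi(t))}\prod_{s\le t}\alpha_{j(s)}(r^*)\Big].$$
Choose $c_0>0$ such that $\alpha_j(r^*)\ge e^{c_0}\lambda$ for every inactive sensor. Then (2) gives
$$\lambda^{-t}V_t^\sigma\ \ge\ c\,E_Q\big[e^{c_0I_t}Z_t\big]. \tag{10}$$
A good policy must keep both $I_t$ and $Z_t$ small. The next theorem limits its ability to do so.

**Theorem 5:** Assume (A1)–(A3). Let $r=r^*+d\in\Delta$ and $1<h<g(r)$. There are $c$ and $C$ such that the following holds for every $L\ge1$, every policy and every positive starting posterior. With $Q$-probability at least $ce^{-L}$, within $CL$ steps either an inactive sensor is used or $\langle d,\ln\pi\rangle$ exceeds its starting value by at least $hL$.

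Proof: Modify the policy so that, from its first request for an inactive sensor onward, it uses a fixed active sensor. If the rise occurs under the modified policy, one of the two stated events occurs under the original. We may therefore assume that only active sensors are used.

Let $Y_t=\exp\big(\langle d,\ln\pi(t)-\ln\pi(0)\rangle/h\big)$. The components of $d$ sum to zero, so the normalization in Bayes' rule does not affect $Y_t$. Since $1/h>s(r)$, Theorem 2(c) provides $\zeta>0$ with
$$E_Q[Y_{t+1}\mid\text{past}]=Y_t\,\frac{\alpha_j(r^*+d/h)}{\lambda}\ \ge\ (1+2\zeta)\,Y_t. \tag{11}$$
Also,
$$E_Q[Y_{t+1}^h\mid\text{past}]=Y_t^h\,\frac{\alpha_j(r)}{\lambda}\ \le\ \frac{Y_t^h}{\lambda}. \tag{12}$$

Let $\tau$ be the first time at which $Y_t\ge e^L$, and put $m_t=E_Q[Y_t;\tau>t]$. Then $m_0=1$ and $m_t\le e^L$. There is therefore a first $t$ with $m_{t+1}<(1+\zeta)m_t$. It satisfies $t\le L/\ln(1+\zeta)$ and $m_t\ge1$. For this $t$, (11) gives
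$$E_Q[Y_{t+1};\ \tau=t+1]\ \ge\ \zeta\,m_t.$$
By (12), the part of this expectation on which $Y_{t+1}>\Lambda e^L$ is at most
$$(\Lambda e^L)^{1-h}\,E_Q[Y_{t+1}^h;\ \tau>t]\ \le\ \Lambda^{1-h}\,m_t/\lambda.$$
Fix $\Lambda$ so that $\Lambda^{1-h}/\lambda\le\zeta/2$. The remaining part is then at least $\zeta/2$ and at most $\Lambda e^L\,Q(\tau=t+1)$. Hence $Q(\tau=t+1)\ge\zeta e^{-L}/(2\Lambda)$. □

**The main result:** The same argument evaluates Tenney's running cost when each time is weighted according to what is attainable at that time. Define
$$J_n=\inf_\sigma\sum_{t=1}^n\lambda^{-t}V_t^\sigma.$$

**Theorem 6:** Under (A1)–(A3), as $n\to\infty$,
$$R_n=n^{\kappa-1+o(1)},\qquad J_n=n^{\kappa+o(1)}.$$

Proof: Theorem 4 gives both upper bounds, and also $R_n\ge cJ_n/n$. It suffices to bound $J_n$ from below.

Take $\nu_m$ and $r_m=r^*+d_m$ attaining (4). If $g(r_m)=1$, put $h_m=1$. Otherwise choose $1<h_m<g(r_m)$. The number $\kappa_0=\sum_m\nu_mh_m$ can be made as close to $\kappa$ as desired.

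Fix $0<\varepsilon<1$ and set $L=(1-\varepsilon)\ln n$. Since $\sum_m\nu_md_m=0$, every positive $\pi$ admits an index $m$ with
$$\langle d_m,\ln\pi\rangle+h_mL\ \ge\ \kappa_0L. \tag{13}$$

Let $b=\lceil CL\rceil$, where $C$ serves in Theorem 5 for all $m$ with $h_m>1$. Consider a block of times $[t,t+b]$, and choose $m$ satisfying (13) at $\pi(t)$. There are two possibilities.

* If $h_m=1$, then already $Z_t\ge e^{(\kappa_0-1)L}$.
* If $h_m>1$, apply Theorem 5 conditionally on the past. With probability at least $ce^{-L}$, either an inactive sensor is used in the block, or $Z_s\ge e^{\kappa_0L}$ at some time $s$ in the block.

In both cases,
$$E_Q\Big[I_{t+b}-I_t+e^{-\kappa_0L}\sum_{s=t}^{t+b}Z_s\Big]\ \ge\ ce^{-L}.$$
Sum over the $\lfloor(n-1)/b\rfloor$ consecutive blocks starting at time 1. Each time belongs to at most two blocks, so for large $n$,
$$E_QI_n+2e^{-\kappa_0L}\sum_{s=1}^nE_QZ_s\ \ge\ \frac{c\,n^\varepsilon}{\ln n}.$$
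One of the two terms is at least half of the right side.

If it is the first, then (10) and Jensen's inequality give $\lambda^{-n}V_n^\sigma\ge c\exp(c\,n^\varepsilon/\ln n)$, which eventually exceeds every power of $n$. If it is the second, then (10) gives $\sum_{s\le n}\lambda^{-s}V_s^\sigma\ge ce^{\kappa_0L}$.

The constants do not depend on $\sigma$. Hence $J_n\ge c\,n^{(1-\varepsilon)\kappa_0}$ for large $n$. Let $\varepsilon\to0$ and $\kappa_0\to\kappa$. □

**Corollary 6a:** Assume (A1)–(A3), and let $\Delta^*$ be the smallest face of $\Delta$ containing $r^*$. Then $R_n=n^{o(1)}$ if and only if $\beta\le\lambda$ throughout $\Delta^*$.

Proof: The distributions in (4) are supported on $\Delta^*$. Each point of $\Delta^*$ has positive weight in one of them, because $r^*$ is relatively interior to $\Delta^*$. Thus $\kappa=1$ exactly when $g=1$ on $\Delta^*$. By continuity and Theorem 2(c), $g(r)=1$ exactly when $\beta(r)\le\lambda$. □

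**Degenerate problems:** Without the assumptions we do not determine the power, but some power always suffices.

**Theorem 7:** For any finite set of stationary sensors with $\lambda>0$, there is one policy with $V_n^\sigma\le Cn^C\lambda^n$ for all $n\ge1$. Consequently $R_n\le Cn^C$.

Proof: The policy is constructed in the appendix. The second statement then follows from Theorem 1. □

## VI. Examples

All sensors here are Gaussian, with identity covariance and mean $m_k$ under hypothesis $k$. Completing the square in (1) gives
$$a(r)=4\sum_{k<l}r_kr_l\,a_{kl},\qquad a_{kl}=|m_k-m_l|^2/8. \tag{14}$$

**Search:** In Tenney's search problem, at most one of $M$ identical bins contains a target, and the obscurity function is uniform. Thus $\Delta$ consists of the probability vectors with all $r_k\le\frac12$. Looking in bin $j$ gives $a_j(r)=4a\,r_j(1-r_j)$, where $a>0$ is the pair coefficient of one look.

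The unique bottleneck puts weight $1/2$ on the absence of a target and $1/(2M)$ on each bin. Every sensor is active. By Theorem 4, $V_n$ is within constant factors of
$$\exp\big(-na(2M-1)/M^2\big).$$
By Corollary 4a, one stationary policy achieves this order at every horizon.

**An arbitrarily large price:** Take three hypotheses and the uniform obscurity function
$$v=\sqrt{\pi_1\pi_2}+\sqrt{\pi_1\pi_3}+\sqrt{\pi_2\pi_3}.$$
For $0<\theta<1/2$, consider the following sensors.

| sensor | $a_{12}$ | $a_{13}$ | $a_{23}$ |
|---|---|---|---|
| 1 | $2-2\theta$ | $2+2\theta$ | 4 |
| 2 | $2+2\theta$ | $2-2\theta$ | 4 |
| 3 | $(1-\theta)/2$ | $(7-\theta)/2$ | 4 |
| 4 | $(7-\theta)/2$ | $(1-\theta)/2$ | 4 |

In each row the square roots satisfy the strict triangle inequalities. The sensors are therefore realized by noncollinear means in the plane, and each $a_j$ is strictly concave.

Parametrize one edge of $\Delta$ by
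$$r(u)=\big(\tfrac12,\ \tfrac14-\tfrac u2,\ \tfrac14+\tfrac u2\big),\qquad |u|\le\tfrac12.$$
On this edge, (14) gives
$$a_1=3+4u(\theta-u),\qquad a_3=3-\theta/2+3u-4u^2,$$
and $a_2$, $a_4$ are obtained by replacing $u$ with $-u$.

We have $a_1>3$ on $(0,\theta)$. We also have $a_3>3$ at both ends of $[\theta,\frac12]$, and hence throughout that interval. At $u=0$ the largest coefficient is 3, attained by sensors 1 and 2. At the opposite vertex of $\Delta$ every coefficient is 4, so concavity gives $\max_ja_j>3$ off the edge.

Thus (A1)–(A3) hold with $r^*=r(0)$ and $\lambda=e^{-3}$. The distributions in (4) lie on the edge, where $g(r(u))=\max\{1,|u|/\theta\}$. Equal weights on the endpoints give $\kappa=1/(2\theta)$. Therefore
$$R_n=n^{1/(2\theta)-1+o(1)},$$
and every positive power occurs.

**Tied bottlenecks:** Keep only sensors 1 and 2, and set $\theta=1/2$. Again $\lambda=e^{-3}$, but it is now attained at $u=0$ and at $u=\pm1/2$.

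Put $z_k=\sqrt{\pi_1\pi_k}$, $f=z_2+z_3$ and $U=\sqrt{z_2z_3}$. Since $\min(z_2,z_3)\ge U^2/f$, both sensors satisfy
$$T_jU=\lambda U,\qquad T_jf\ \ge\ \lambda\big(f+(e^2-1)\,U^2/f\big).$$
Let $m_t=\lambda^{-t}Ef(\pi(t))$. Under any policy, the Cauchy–Schwarz inequality gives $m_{t+1}\ge m_t+c/m_t$, and so $m_{t+1}^2\ge m_t^2+2c$. Hence $V_n\ge c\sqrt n\,\lambda^n$. Theorem 4(a) therefore fails without (A2), and Theorem 7 needs a growing factor even for a known horizon.

## VII. Summary and Future Directions

For finitely many stationary sensors, this paper has established that:

a) under (A1) and (A2), the optimal expected obscurity at a known horizon is within constant factors of $\lambda^n$;

b) under (A1)–(A3), an unknown horizon costs the factor $n^{\kappa-1+o(1)}$, with $\kappa$ given by (4);

c) every positive power occurs with three hypotheses and four Gaussian sensors;

d) whenever $\lambda>0$, the price is at most polynomial.

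The following questions are left open.

a) *Tied bottlenecks:* the exact powers of $n$ in $V_n/\lambda^n$ and in $R_n$ when (A2) fails.

b) *Finer terms:* the size of the factor $n^{o(1)}$ in Theorem 6.

c) *Error probability:* the corresponding price for that cost, for which (2) is not available.

## APPENDIX: PROOF OF THEOREM 7

**Covering lemma (Hoffman [13]):** If finitely many closed convex sets cover a polytope $P$, then they contain polytopes (possibly empty) which cover $P$.

Proof: Use induction on the dimension, the case of a point being trivial. Given $z\in P$, take a cube $X$ centered at $z$ and so small that each of the sets which meets $X$ contains $z$.

By induction, the relative boundary of $P\cap X$ is a finite union of polytopes, each lying in one of the sets. Joining these polytopes to $z$ covers $P\cap X$ by polytopes with the same property. Finitely many such cubes cover $P$. Finally, take the convex hull of the pieces assigned to each set. □

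**A finite set of monomials:** For a set $S$ of hypotheses, let $\Delta_S$ be the face of $\Delta$ on which $r_k=0$ for all $k\notin S$. Let $\alpha_j^S(r)$ be the integral (1) restricted to outputs with $p_{jk}(y)>0$ for every $k\in S$.

On $\Delta_S$, the function $\alpha_j^S$ is continuous, convex and at most $\alpha_j$. By (3) and the lemma, $\Delta_S$ is covered by polytopes $P_j^S\subset\Delta_S$ on which $\alpha_j^S\le\lambda$.

Choose a finite family $\mathcal H$ of affine functions such that each nonempty $P_j^S$ is defined by some of the inequalities $h\ge0$, $h\in\mathcal H$. The zero sets of these functions cut $\Delta$ into finitely many polytopal cells. Let $\mathcal V$ be the set of all vertices of the cells. Rescale the functions so that every nonzero value $|h(r)|$ with $r\in\mathcal V$ is at least 1, and put $\omega=\sum_{h\in\mathcal H}|h|$.

Let $\pi$ have support $S$ with $\Delta_S\ne\emptyset$. For $0<\epsilon<1$ put $q(r)=\epsilon^{\omega(r)}\pi^r$. Call $r\in\mathcal V$ *large* if $q(r)>\epsilon\max_{\mathcal V}q$.

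**Claim:** All large points lie in a single $P_j^S$.

Proof: Large points lie in $\Delta_S$, because $q$ vanishes elsewhere. The intersection of a cell with $\Delta_S$ is a face of that cell, and $\ln q$ is affine on it. The maximum of $q$ over $\Delta_S$ is therefore attained in $\mathcal V$.

Suppose that large points $r$ and $r'$ had $h(r)>0>h(r')$ for some $h\in\mathcal H$. At their midpoint, $\omega$ would be at most $(\omega(r)+\omega(r'))/2-1$. The value of $q$ there would be at least $\epsilon^{-1}\sqrt{q(r)q(r')}$, which exceeds the maximum. So no $h$ takes both signs on the large points.

The centroid of the large points lies in some $P_j^S$. Each defining inequality $h\ge0$ holds at the centroid, and hence at every large point. □

**The policy:** Let $\epsilon_t=(t+2)^{-2}$, and define the homogeneous function
$$\Phi_t(\pi)=\epsilon_t^{\,K-|S|}\sum_{r\in\mathcal V}\epsilon_t^{\,\omega(r)}\pi^r,$$
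where $S$ is the support of $\pi$. At time $t$, select the sensor $j$ given by the claim with $\epsilon=\epsilon_t$. If $\Delta_S$ is empty, then $v$ and $\Phi_t$ vanish from then on, and any sensor will do.

An output which shrinks the support contributes at least one further factor $\epsilon_t$. Therefore
$$T_j\Phi_t\ \le\ \epsilon_t^{\,K-|S|}\sum_{r\in\mathcal V\cap\Delta_S}q(r)\big(\alpha_j^S(r)+\epsilon_t\big)\ \le\ \big(\lambda+(|\mathcal V|+1)\epsilon_t\big)\Phi_t.$$
The second inequality uses $\alpha_j^S\le\lambda$ at the large points, and $\alpha_j^S\le1$ with $q\le\epsilon_t\max q$ at the others.

Since $\Phi_{t+1}\le\Phi_t$, $\sum_t\epsilon_t<\infty$ and $\lambda>0$, it follows that $E\,\Phi_n(\pi(n))\le C\lambda^n$. Finally, $\mathcal V$ contains the vertices of $\Delta$, so (2) gives $v\le C\,\epsilon_n^{-K-\max\omega}\,\Phi_n$. □
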